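# Randomised GP-UCB Competes with Every Fixed Design under Every Gaussian Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for the Gaussian process upper confidence bound (GP-UCB) algorithm depend on the complexity of the search space, and say little when that space is large relative to the budget. We prove that drawing the trade-off parameter from a fixed gamma distribution gives a guarantee with no such dependence. For every Gaussian prior and every set of $n$ points, which the algorithm is not told, the Bayesian regret against the best of those points is $O(\sqrt T)$. Shifting the distribution by $2\log n$ gives the optimal rate $\sqrt{nT}$, up to logarithmic factors in $n$. In contrast, every non-decreasing deterministic schedule has worst-case regret $\Omega(T^{2/3}/\log T)$ under noise. We also find the exact regret exponent of every gamma distribution, and derive guarantees for large and high-dimensional problems.

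## 1 Introduction

Many experiments in science and engineering are so costly that only a tiny fraction of the possible inputs can ever be tried. The experimenter could fix a design in advance, such as a grid, a random sample or an expert's shortlist, and keep its best point. *Bayesian optimisation* instead uses a statistical model to search the whole space adaptively. One would hope that this freedom never costs much in comparison with the fixed design.

Existing theory does not give this assurance. The standard analysis of GP-UCB [Srinivas et al., 2010] pays for the whole search space twice: through the trade-off parameter $\beta_t$, which must support a union bound over the space, and through the maximum information gain. When the dimension is high or the lengthscale is short, the resulting bound is trivial at any realistic budget.

Berk et al. [2020] proposed *randomised* GP-UCB (RGP-UCB), which draws $\beta_t$ from a gamma distribution. Their distribution does not depend on the search space, and they argued that its scale $\theta$ can be tuned without losing the guarantee. However, the condition derived in their proof involves the size of a discretisation, which their choice of parameters omits. The corrected analysis of Takeno et al. [2023] restores this dependence. Three questions therefore remain. Is there a guarantee that is truly free of the search space? Does randomisation achieve anything substantial that a well-chosen increasing schedule cannot? Which values of $\theta$ are safe?

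We answer all three by measuring regret against the best point of an arbitrary fixed design. The proof replaces the information gain with an average of the maximised acquisition function over its trade-off parameter. We show that every GP-UCB query raises this average in expectation, by an amount that does not depend on the correlations in the prior.

The main results are:

- A $\sqrt T$ regret bound for RGP-UCB against every fixed design, uniform over search spaces, means and kernels (Theorem 3).
- A polynomial separation from all non-decreasing deterministic schedules. With noise the rates are $\sqrt T$ and $T^{2/3}$. Without noise they are $\mathrm{polylog}\,T$ and $\sqrt T$ (Theorem 4).
- The exact regret exponent of each gamma distribution. With noise it is optimal precisely when $1\le\theta\le4$ (Theorem 5).
- The optimal approximation ratio on spaces too large to explore, and local optimality after polynomially many evaluations in the dimension (Theorems 6 and 7).

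## 2 Background

This section fixes the setting and reviews the closest regret bounds.

### 2.1 Bayesian Optimisation

In round $t$ the algorithm selects $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\epsilon_t$. The noise variables are independent $\mathcal N(0,\tau^2)$, with $\tau\ge0$. We write $D_t$ for the history after $t$ rounds.

A *design* is a finite set $S\subseteq\mathcal X$, either fixed or drawn independently of everything else. The regret against $S$ is
$$R_T(S)=\sum_{t=1}^T\mathbb E\Big[\max_{x\in S}f(x)-f(x_t)\Big].$$
The competitor thus learns $f$ on $S$ exactly, at no cost, and uses its best point from the first round. For finite $\mathcal X$, the choice $S=\mathcal X$ gives the usual Bayesian regret [Russo and Van Roy, 2014]. Some restriction on the competitor is needed for a uniform bound, since the maximum of independent standard normal values grows without limit with their number.

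### 2.2 Gaussian Process

We assume that $f$ is a Gaussian process with known mean $\mu_0$ and kernel $k$, normalised so that $k(x,x)\le1$. The space $\mathcal X$ is any compact metric space, for example any finite set. The functions $\mu_0$ and $k$ are continuous, and we use a measurable version of $f$. These conditions only ensure that maximisers exist and can be selected measurably. Since $\mu_0$ is arbitrary, the prior may itself be a posterior given initial data.

Let $\mu_t$, $k_t$ and $\sigma_t$ be the posterior mean, covariance and standard deviation. Sampling a point $x^\circ$ with $\sigma_t(x^\circ)>0$ gives
$$\mu_{t+1}=\mu_t+aZ,\qquad \sigma_{t+1}^2=\sigma_t^2-a^2,\qquad a(x)=\frac{k_t(x,x^\circ)}{\sqrt{\sigma_t^2(x^\circ)+\tau^2}},\tag{1}$$
where $Z$ is conditionally standard normal. If $\sigma_t(x^\circ)=0$, the posterior is unchanged.

We study the worst-case regret
$$\mathcal R_T(n)=\sup\ \max_{T'\le T}R_{T'}(S),$$
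where the supremum is over **all** such spaces and priors and all designs of at most $n$ points. The inner maximum is included because individual rounds can have negative regret.

Let $M_t=\max_x\mu_t(x)$, and let $\hat x_T$ maximise $\mu_T$. As a maximum of martingales, $M_t$ is a submartingale. Hence $\mathbb Ef(x_t)\le\mathbb EM_{t-1}\le\mathbb Ef(\hat x_T)$ for $t\le T$, and
$$\mathbb E\max_Sf-\mathbb Ef(\hat x_T)\le R_T(S)/T.\tag{2}$$

We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail. The positive constants $c$ and $C$ may change between lines, and are absolute unless stated otherwise.

### 2.3 Acquisition Functions

**GP-UCB.** This rule selects a maximiser of $\mu_{t-1}+\sqrt{\beta_t}\,\sigma_{t-1}$. Srinivas et al. [2010] bound its regret by $O(\sqrt{T\beta_T\gamma_T})$, where $\gamma_T$ is the maximum information gain. Iwazaki [2025] obtains $\tilde O(\sqrt T)$ with high probability for sufficiently smooth kernels. Zheng [2026] obtains Bayesian regret $O(\sqrt T\log\log T)$ for the squared exponential kernel, using a posterior-dependent random parameter. These two results concern the global maximum, and their constants depend on the kernel and dimension. They neither imply nor follow from ours.

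**Randomised GP-UCB.** On a finite space, Takeno et al. [2023; 2024] draw $\beta_t$ from an exponential distribution shifted by $2\log(|\mathcal X|/2)$, and prove a bound of order $\sqrt{T\gamma_T\log|\mathcal X|}$. They also show that a fixed constant $\beta_t$ can give linear regret. The advantage of their bound over that for an increasing schedule is at most logarithmic.

**Large search spaces.** Shekhar and Javidi [2018] replace $\gamma_T$ by a metric dimension for a tree-based method. Wüthrich et al. [2021] give approximation ratios for noise-free problems with $T\ll|\mathcal X|$. Weaker benchmarks than the global maximum appear in quantile regret [Roy Chaudhuri and Kalyanakrishnan, 2018] and satisficing [Russo and Van Roy, 2022]. Those algorithms subsample the arms or are built around the benchmark. We know of no earlier bound for GP-UCB that is uniform over search spaces and kernels.

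## 3 Proposed Method

We state the version of RGP-UCB that we study, bound its regret, and then prove lower bounds.

### 3.1 RGP-UCB with a Fixed Distribution

The acquisition function is that of Berk et al. [2020], but its distribution does not change with time.

> **Algorithm 1.** For $t=1,\dots,T$:
> 1. Draw $\beta_t$ as an independent copy of a random variable $\beta\ge0$ with finite mean.
> 2. Select $x_t\in\arg\max_{x\in\mathcal X}\mu_{t-1}(x)+\sqrt{\beta_t}\,\sigma_{t-1}(x)$, using any fixed measurable rule for ties.
> 3. Observe $y_t$ and update the posterior.
>
> Return $\hat x_T$.

We focus on two distributions. The first is $\Gamma(\kappa,\theta)$, with shape $\kappa$ and scale $\theta$. The second is the *$n$-shifted distribution* $2\log n+\Gamma(1,2)$. This is the distribution of Takeno et al. [2023] with $|\mathcal X|$ replaced by $2n$.

### 3.2 Theoretical Analysis

For real $b$, let
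$$U_t(b)=\max_x\,[\mu_t(x)+b\,\sigma_t(x)].$$
This function is convex, non-decreasing and 1-Lipschitz, with $U_t(0)=M_t$. Our potential is
$$\Psi_t=\mathbb E_{\xi,\eta}\,U_t(\xi-\eta),$$
where $\xi\sim\mathcal N(0,1)$ and $\eta\sim\mathrm{Uniform}(0,1)$ are independent auxiliary variables.

Let $s_t(\beta)$ be the value of $\sigma_t$ at the point that parameter $\beta$ would select. Evaluating $U_t(b)$ at that point gives
$$U_t(\sqrt\beta)-U_t(b)\le(\sqrt\beta-b)\,s_t(\beta)\qquad\text{for all real }b.\tag{3}$$
Adding two instances of (3) shows that $s_t$ is non-decreasing.

Fix $n\ge1$ and a level $\ell>0$, to be chosen later. Put $w_0=1+\sqrt\ell$ and $w_j=ne^{-(\ell+j-1)/2}$ for $j\ge1$, and define
$$A_t=\sum_{j\ge0}w_j\,\mathbb E\,s_t(\ell+j),\qquad B_t=\mathbb E\big[\sqrt{\beta_{t+1}}\,s_t(\beta_{t+1})\big].$$
We begin by reducing the regret to these two quantities.

**Lemma 1.** *Let $S$ have at most $n$ points and be independent of $f$ given $D_t$. Then each of*
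$$\mathbb E\max_Sf-\mathbb E\Psi_t,\qquad\mathbb E\max_Sf-\mathbb EM_t,\qquad\mathbb E\Psi_t-\mathbb EM_t$$
*is at most $A_t$. Moreover, $\mathbb EM_t-\mathbb Ef(x_{t+1})\le B_t$.*

*Proof.* Suppose that $\mathbb P(\zeta>\sqrt u\mid D_t)\le ne^{-u/2}$ for all $u>0$. By (3),
$$U_t(\zeta)\le U_t(-\tfrac12)+w_0s_t(\ell)+\sum_{j\ge1}\mathbf 1\{\zeta>\sqrt{\ell+j-1}\}\,s_t(\ell+j).$$
Thus $\mathbb EU_t(\zeta)\le\mathbb EU_t(-\frac12)+A_t$.

This applies to $\zeta=\xi-\eta$. It also applies to $\zeta=\max_S(f-\mu_t)/\sigma_t$, with $0/0=0$, for which $\max_Sf\le U_t(\zeta)$. Both $M_t$ and $\Psi_t$ are at least $U_t(-\frac12)$, by monotonicity and Jensen's inequality respectively. This proves the first three bounds. The last follows from $\mu_t(x_{t+1})+\sqrt{\beta_{t+1}}\,s_t(\beta_{t+1})\ge M_t$. ∎

The usual next step would bound the standard deviations through the information gain. We show instead that they force the potential to grow. Define the increasing functions
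$$\chi(s)=\frac{s^3}{s^2+\tau^2}\quad(\chi(0)=0),\qquad G(\beta)=12000\,(2+\sqrt\beta)^3e^{\beta/2}.$$

**Theorem 1.** *For every prior, history and $\beta\ge0$,*
$$\mathbb E[\Psi_{t+1}\mid D_t,\beta_{t+1}=\beta]-\Psi_t\ \ge\ \frac{\chi(s_t(\beta))}{G(\beta)}.$$

Martingale potentials were used by Bect et al. [2019] to prove consistency of other acquisition functions, without rates. Our proof also uses the known fact that a UCB maximiser maximises the probability of exceeding a suitable target [Jones, 2001; Wang et al., 2016].

The main difficulty is that the query is optimal for only one target. For nearby targets there are two possibilities. Either their optimal points are correlated with the query, and so lose variance, or these points respond differently to the observation, and the option of switching between them has value.

*Proof.* We condition on $D_t$ and omit the subscript on $\mu_t$ and $\sigma_t$. Let $x^\circ$ be the query and $s=\sigma(x^\circ)$. The case $s=0$ is trivial. Otherwise put
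$$b=\sqrt\beta,\qquad q=b+2,\qquad r=\frac{s}{\sqrt{s^2+\tau^2}}\in(0,1].$$

**Step 1: no target loses.** In (1), write $a(x)=\sigma(x)\sin\omega_x$ with $|\omega_x|\le\pi/2$, taking $\omega_x=0$ if $\sigma(x)=0$. Then $\sigma_{t+1}(x)=\sigma(x)\cos\omega_x$ and $\omega_{x^\circ}=\arcsin r\ge r$. Let $Y_x=Z\sin\omega_x+\xi\cos\omega_x$. These variables are standard normal, with correlations $\cos(\omega_x-\omega_{x'})$.

Fix $\eta$, and set
$$V=U_t(\xi-\eta)=\max_x\,[\mu(x)+\sigma(x)(\xi-\eta)],$$
$$V'=U_{t+1}(\xi-\eta)=\max_x\,[\mu(x)+\sigma(x)(Y_x-\eta\cos\omega_x)].$$
The event $\{V>y\}$ is a union of nested half-lines in $\xi$, so its probability is the supremum of theirs. Each term of $V'$ stochastically dominates the corresponding term of $V$. Therefore
$$\delta(y):=\mathbb P(V'>y)-\mathbb P(V>y)\ge0\ \text{ for all }y,\qquad\mathbb EV'-\mathbb EV=\int_{\mathbb R}\delta(y)\,dy.\tag{4}$$

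**Step 2: two sources of gain.** Now assume $1/(2q)\le\eta\le1/q$. Let $y_0=U_t(b)$, and put $z_x(y)=(y-\mu(x))/\sigma(x)$ when $\sigma(x)>0$. Then $z_x(y_0)\ge b$, with equality at $x^\circ$.

Take $y\in(y_0,y_0+s/q]$. Since $y>M_t$, the function $\sigma/(y-\mu)$ is continuous, so $z_x(y)$ attains its minimum $z(y)$ at some point $x(y)$. Comparison with $x^\circ$ gives $b\le z(y)\le b+1/q$. With $u=z(y)+\eta$, we have
$$\mathbb P(V>y)=\bar\Phi(u),\qquad b\le u\le b+2/q\le q,\qquad\varphi(b)/8\le\varphi(u)\le\varphi(b).$$
Write $x=x(y)$. We keep only this term of $V'$ and use $1-\cos\omega_x\ge\omega_x^2/3$ to obtain
$$\delta(y)\ge\bar\Phi(z(y)+\eta\cos\omega_x)-\bar\Phi(u)\ge\frac{\varphi(b)\,\omega_x^2}{48q}.\tag{5}$$

Next take any $x'$ with $\sigma(x')>0$. Let $u'=z_{x'}(y)+\eta\ge u$ and $\alpha=|\omega_x-\omega_{x'}|$. The event $\{V'>y\}$ contains $\{Y_x>u\}\cup\{Y_{x'}>u'\}$, so
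$$\delta(y)\ge\mathbb P(Y_x\le u<Y_{x'})-(u'-u)\varphi(b).$$
The derivative of the bivariate normal distribution function in the correlation equals its density [Plackett, 1954]. Integrating this identity gives
$$\mathbb P(Y_x\le u<Y_{x'})=\frac1{2\pi}\int_0^\alpha\exp\Big(-\frac{u^2}2-\frac{u^2}2\tan^2\frac v2\Big)\,dv.$$
For $v\le1/q\le1/2$ we have $\tan(v/2)\le0.52v$, so $\frac{u^2}2\tan^2\frac v2\le\frac17$. The probability is therefore at least $\min\{\alpha,1/q\}\varphi(u)/3$. Hence
$$\delta(y)\ge\varphi(b)\Big[\frac{\min\{|\omega_x-\omega_{x'}|,1/q\}}{24}-\big(z_{x'}(y)-z(y)\big)\Big].\tag{6}$$

**Step 3: a chain of targets.** Let $J=\lceil48/r\rceil$ and $h=s/(qJ)$, so that
$$\frac{sr}{49q}\le h\le\frac{sr}{48q}.$$
For an offset $v\in(0,h]$, put $y_j=y_0+v+(j-1)h$ and $x^j=x(y_j)$ for $1\le j\le J$. Put $x^0=x^\circ$. We claim that
$$\sum_{j=1}^J\delta(y_j)\ge\frac{\varphi(b)\,r}{48q}.\tag{7}$$

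If $\omega_{x^j}\ge r/2$ for every $j$, then (5) bounds the sum below by $J\varphi(b)r^2/(192q)\ge\varphi(b)r/(4q)$, which suffices.

Otherwise the angles start at $\omega_{x^0}\ge r$ and fall below $r/2$, so
$$\sum_{j=1}^J\min\{|\omega_{x^j}-\omega_{x^{j-1}}|,1/q\}\ge\min\{r/2,1/q\}\ge r/q.$$
The point $x^{j-1}$ is optimal at $y_{j-1}$, the point $x^j$ is optimal at $y_j$, and each $z_x$ is affine. Thus
$$0\le z_{x^{j-1}}(y_j)-z(y_j)\le(y_j-y_{j-1})\Big(\frac1{\sigma(x^{j-1})}-\frac1{\sigma(x^j)}\Big).$$
The last bracket is consequently non-negative, and $y_j-y_{j-1}\le h$. These differences therefore sum to at most $h/s\le r/(48q)$. Summing (6) with $y=y_j$ and $x'=x^{j-1}$ proves (7).

Integrating (7) over the offset and using (4) gives
$$\mathbb EV'-\mathbb EV\ge\frac{\varphi(b)\,sr^2}{48\cdot49\,q^2}.$$
This holds for a set of $\eta$ of probability $1/(2q)$, and the difference is non-negative for all other $\eta$. The result follows because $sr^2=\chi(s)$ and $2\cdot48\cdot49\sqrt{2\pi}<12000$. ∎

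We next charge $A_t$ and $B_t$ to the growth $\Delta_t=\mathbb E\Psi_{t+1}-\mathbb E\Psi_t$. Define
$$p_j=\mathbb P(\ell+j\le\beta<\ell+j+1),\qquad m_j=\frac{w_jG(\ell+j+1)}{p_j}\in[1,\infty],$$
along with $w(\beta)=1+\sqrt\beta$ and $m(\beta)=w(\beta)G(\beta)$. For a non-negative function $H$ on $[1,\infty]$, write
$$\langle H\rangle=\sum_{j\ge0}w_jH(m_j)+\mathbb E\big[w(\beta)H(m(\beta))\big].$$
The sum will be the cost of drawing large parameters too rarely, and the expectation the cost of drawing them too often.

**Lemma 2.** *For $K\ge0$, let $F_K(m)=1$ if $K<2m$, and $F_K(m)=\min\{1,\tau\sqrt{2m/K}\}$ otherwise. Then*
$$\max\{A_t,B_t\}\le\langle F_K\rangle+K\Delta_t.$$

*Proof.* For $s\in[0,1]$ we have
$$s\le F_K(m)+K\chi(s)/m.\tag{8}$$
This is clear if $s=0$, if $K<2m$, or if $s^2/(s^2+\tau^2)\ge m/K$. In the remaining case $s^2/(s^2+\tau^2)<m/K\le1/2$, which forces $s<\tau$ and then $s^2\le2\tau^2m/K$.

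By Theorem 1 and the monotonicity of $s_t$, $\chi$ and $G$,
$$\Delta_t\ge\mathbb E\,\frac{\chi(s_t(\beta_{t+1}))}{G(\beta_{t+1})}\ge\sum_{j\ge0}\frac{w_j}{m_j}\,\mathbb E\chi(s_t(\ell+j)).$$
For $B_t$, apply (8) with $m=m(\beta_{t+1})$ and use the first inequality. For $A_t$, apply it to each term with $m=m_j$ and use the second. ∎

**Theorem 2.** *Let $H_T(m)=\min\{T,\ m+\tau\sqrt{mT}\}$. For every distribution of $\beta$ and every $\ell>0$, Algorithm 1 satisfies*
$$\mathcal R_T(n)\le72\,\langle H_T\rangle.$$

*Proof.* Fix a prior and a design $S$, and put $g_t=\mathbb E\max_Sf-\mathbb E\Psi_t$. Then $g_t-g_{t+1}=\Delta_t$. By Lemma 1, $g_t\le A_t$ and
$$R_T(S)\le\sum_{t=0}^{T-1}(g_t+A_t+B_t).$$
Let $a_t=\min\{t,T-t\}$. Since $a_0=a_T=0$, summation by parts gives
$$\sum_{t=0}^{T-1}g_t=\sum_{t=0}^{T-1}\big[(1+a_{t+1}-a_t)g_t-a_{t+1}\Delta_t\big]\le\sum_{t=0}^{T-1}\big[2A_t-a_{t+1}\Delta_t\big].$$
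Here we used $0\le1+a_{t+1}-a_t\le2$ and $A_t\ge0$. Applying Lemma 2 with $K=a_{t+1}/4$ cancels every $\Delta_t$:
$$R_T(S)\le\sum_{t=0}^{T-1}\big[3A_t+B_t-a_{t+1}\Delta_t\big]\le4\sum_{t=1}^T\langle F_{a_t/4}\rangle\le8\sum_{i=0}^{T-1}\langle F_{i/4}\rangle.$$
For $m\ge1$,
$$\sum_{i=0}^{T-1}F_{i/4}(m)\le\min\{T,\ 9m+2\tau\sqrt{8mT}\}\le9H_T(m).$$
The bound is non-decreasing in $T$, so it also covers all earlier horizons. ∎

Our main bound now follows by evaluating $\langle H_T\rangle$.

**Theorem 3.** *Let $n\ge2$ and $T\ge1$.*

*(a) If $\beta\sim\Gamma(\kappa,\theta)$ with $\kappa>0$ and $1<\theta<4$, then*
$$\mathcal R_T(n)\le C_{\kappa,\theta}(1+\tau)\,n^{1/2+1/\theta}(\log n)^2\sqrt T.$$

*(b) If $\beta$ has the $n$-shifted distribution, then*
$$\mathcal R_T(n)\le C(1+\tau)\sqrt{nT}\,(\log n)^{3/2}.$$
*If in addition $\tau=0$, then $\mathcal R_T(n)\le Cn(\log nT)^{7/2}$.*

*Proof.* Take $\ell=2\log n$ and write $L_j=1+\ell+j$. For all $j\ge0$,
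$$w_j\le CL_j^{1/2}e^{-j/2},\qquad G(\ell+j+1)\le CL_j^{3/2}ne^{j/2}.$$
Since $H_T(m)\le(1+\tau)\sqrt{mT}$, the first two claims reduce to bounding $\langle\sqrt{\cdot}\rangle$.

(a) Here constants may depend on $\kappa$ and $\theta$. The gamma density gives $p_j\ge cL_j^{-1}n^{-2/\theta}e^{-j/\theta}$, and hence
$$m_j\le CL_j^3\,n^{1+2/\theta}e^{j/\theta}.\tag{9}$$
It follows that
$$\langle\sqrt\cdot\rangle\le Cn^{1/2+1/\theta}\sum_{j\ge0}L_j^2e^{-j(1-1/\theta)/2}+C\,\mathbb E\big[(1+\beta)^{3/2}e^{\beta/4}\big].$$
The sum is $O(\log^2n)$ because $\theta>1$. The expectation is finite because $\theta<4$.

(b) Now $p_j=(1-e^{-1/2})e^{-j/2}$. Splitting the expectation into the same unit intervals, we obtain for any non-decreasing $H$
$$\langle H\rangle\le C\sum_{j\ge0}L_j^{1/2}e^{-j/2}H\big(CL_j^2ne^{j/2}\big).$$
In particular,
$$\langle\sqrt\cdot\rangle\le C\sqrt n\,(\log n)^{3/2}.\tag{10}$$
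When $\tau=0$, we use $H_T(m)\le m$ for $j\le2\log T$ and $H_T(m)\le T$ for larger $j$. The first range has $O(\log nT)$ terms, each at most $Cn(\log nT)^{5/2}$. The second contributes $O(\sqrt{\log nT})$. ∎

Because a posterior is again an admissible prior, Theorem 3 also applies from any later round onwards, against a shortlist chosen from the data available at that round.

### 3.3 Lower Bounds

We use two examples. Each contains a *safe point* $o$ with $f(o)=0$.

The first penalises too little exploration, in the spirit of the lower bound of Takeno et al. [2024]. For $u\ge1$, add one *hidden point* with value $\mathcal N(-\sqrt u,1)$, and let $S$ contain both points. The regret of every round is non-negative. Until some $\beta_t\ge u$, GP-UCB selects $o$, and each such round has expected regret
$$\mathbb E(\xi-\sqrt u)_+\ge\frac1u\,\varphi\Big(\sqrt u+\frac2{\sqrt u}\Big)\ge\frac{c\,e^{-u/2}}u.\tag{11}$$

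The second penalises too much exploration. For $\lambda\ge2$ and $0<s\le1$, add finitely many independent *decoys*, each with value $\mathcal N(-(\lambda+1/\lambda)s,\ s^2)$. Put $r^2=s^2/(s^2+\tau^2)$.

**Lemma 3.** *For any sampling rule, let $\nu_t$ be the expected number of decoy samples in the first $t$ rounds. Then*
$$-\sum_{t=1}^T\mathbb Ef(x_t)\ge\frac s\lambda\Big[\nu_T-\lambda^2e^{-\lambda^2/2}r^2\sum_{t<T}\nu_t\Big].\tag{12}$$
*In particular, if there are $T$ decoys and $\lambda^2e^{-\lambda^2/2}r^2T\le1/2$, then GP-UCB satisfies*
$$R_T(\{o\})\ge\frac s{2\lambda}\sum_{t=1}^T\mathbb P(\beta_t\ge\lambda^2+3).\tag{13}$$

*Proof.* Fix $t$. For decoy $i$, put
$$z_i=\frac{\mu_t(i)-\mu_0(i)}s,\qquad v_i=1-\frac{\sigma_t^2(i)}{s^2},\qquad\Lambda_i=e^{\lambda z_i-\lambda^2v_i/2}.$$
The variable $\Lambda_i$ is the posterior mean of $\exp(\lambda(f(i)-\mu_0(i))/s-\lambda^2/2)$, so $\mathbb E\Lambda_i=1$. Also $\mathbb Ez_i=0$.

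Let $\phi(x)=x-1-\log x\ge0$. Then $\mathbb E\phi(\Lambda_i)=\lambda^2\mathbb Ev_i/2$. A decoy sampled $j$ times has $v_i\le jr^2$, so
$$\sum_i\mathbb E\phi(\Lambda_i)\le\lambda^2r^2\nu_t/2.$$
If $z_i>\lambda$, then $\Lambda_i\ge e^{\lambda^2/2}e^{\lambda(z_i-\lambda)}\ge e^2$, and so $\phi(\Lambda_i)\ge\Lambda_i/2$. In every case, therefore,
$$(z_i-\lambda)_+\le\frac2\lambda e^{-\lambda^2/2}\phi(\Lambda_i).$$
Since $\mu_t(i)=s(z_i-\lambda)-s/\lambda$, we conclude that
$$\mathbb Ef(x_{t+1})\le-\frac s\lambda\,\mathbb P(x_{t+1}\ne o)+s\lambda e^{-\lambda^2/2}r^2\nu_t.$$
Summing gives (12).

With $T$ decoys, an unsampled one is available in each round. Its acquisition value is positive when $\beta_t\ge\lambda^2+3>(\lambda+1/\lambda)^2$, so $o$ is not selected in such a round. This gives (13). ∎

**Theorem 4.**

*(a) Let $n\ge2$ and $T\ge\tau^2n$. Every sampling rule, even one that is told $S$, has*
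$$\mathcal R_T(n)\ge c\,\tau\sqrt{nT}/(\log n)^2.$$

*(b) Fix $\tau$ and let $T$ be sufficiently large. For every deterministic schedule $\beta_1\le\dots\le\beta_T$, which may depend on $T$, GP-UCB has*
$$\mathcal R_T(2)\ge\begin{cases}c_\tau\,T^{2/3}/\log T,&\tau>0,\\ c\,\sqrt T/(\log T)^{3/2},&\tau=0.\end{cases}$$

*(c) If a schedule satisfies $\mathbb P(\beta_t\ge3\log t)\to1$, then $\mathcal R_T(1)\ge cT/\sqrt{\log T}$ for large $T$. This includes the schedule of Berk et al. [2020], for every $\theta$.*

*Proof.* (a) We may assume $\tau>0$. Use $n-1$ decoys with $\lambda^2=4+2\log n$, and let $S=\mathcal X$. Each decoy exceeds $s/\lambda$ with probability $\bar\Phi(\lambda+2/\lambda)\ge c/(n\lambda)$. Hence $\mathbb E\max_Sf\ge c_1s/\lambda^2$ for an absolute constant $c_1\in(0,1]$.

By (12), $\sum_t\mathbb Ef(x_t)\le\lambda s^3T^2/(n\tau^2)$. Taking $s^2=c_1n\tau^2/(2\lambda^3T)\le1$ gives
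$$R_T(S)\ge\frac{c_1sT}{2\lambda^2}\ge c\,\tau\sqrt{nT}\,\lambda^{-7/2}.$$

(b) Let $u=\frac23\log T$ if $\tau>0$, and $u=\log T$ if $\tau=0$. If $\beta_{\lceil T/2\rceil}<u$, then (11) gives regret at least $cTe^{-u/2}/u$, which proves both claims. Suppose instead that $\beta_t\ge u$ for all $t\ge\lceil T/2\rceil$.

If $\tau>0$, use $T$ decoys with
$$\lambda^2=u-3,\qquad s^2=\frac{\tau^2e^{\lambda^2/2}}{2\lambda^2T}.$$
These values are admissible for large $T$. As $r^2\le s^2/\tau^2$, inequality (13) applies and gives regret at least $sT/(4\lambda)\ge c\tau T^{2/3}/\log T$.

If $\tau=0$, use $T$ decoys with $s=1$. Choose $\lambda^2\in[u-4,u-3]$ so that $\lambda+1/\lambda$ differs from every $\sqrt{\beta_t}$. Let $t_1\le\lceil T/2\rceil$ be the first round with $\sqrt{\beta_t}>\lambda+1/\lambda$. The algorithm selects $o$ before $t_1$ and decoys from then on. Put $j=\lfloor e^{\lambda^2/2}/\lambda^2\rfloor\le T/2$. At horizon $t_1+j-1$, inequality (12) gives regret at least $j/(2\lambda)\ge c\sqrt T/(\log T)^{3/2}$.

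(c) Apply (13) with $s=1$ and $\lambda^2=\frac52\log T$, and keep the rounds $t\ge T/2$. Berk et al. use scale $\theta$ and shape $\log((t^2+1)/\sqrt{2\pi})/\log(1+\theta/2)$. Their $\beta_t$ has mean at least $(4-o(1))\log t$ and variance $O(\log t)$, so Chebyshev's inequality verifies the hypothesis. ∎

The exponents in (b) are exact. For constant $\beta$ and fixed $n$, Theorem 2 with $\ell=\beta$ gives
$$\mathcal R_T(n)\le C\big[w(\beta)H_T(m(\beta))+nTe^{-\beta/2}\big].$$
This is $\tilde O(T^{2/3})$ at $\beta=\frac23\log T$. When $\tau=0$, it is $\tilde O(\sqrt T)$ at $\beta=\log T$.

The examples explain the separation. A non-decreasing schedule must become large to test the hidden point, and it then stays large and pays for the decoys in every later round. A random parameter need only be large occasionally.

## 4 Results

We now apply the analysis to the choice of $\theta$ and to two settings where information gain bounds can be trivial. All results in this section are theoretical.

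### 4.1 Selection of the Trade-off Parameter

**Theorem 5.** *Fix $n\ge2$, $\tau\ge0$ and $\beta\sim\Gamma(\kappa,\theta)$. Then $\mathcal R_T(n)=T^{\rho+o(1)}$, where*
$$\rho=\begin{cases}\max\{1-\theta/2,\ 1/2,\ 1-2/\theta\},&\tau>0,\\ \max\{1-\theta/2,\ 1-2/\theta\},&\tau=0.\end{cases}$$

*Proof.* We have $H_T(m)\le(1+\tau)T^{1-a}m^a$ for $0\le a\le1/2$. When $\tau=0$, this holds for $0\le a\le1$. Estimate (9) is valid for every $\theta$, and shows that $\sum_jw_jm_j^a$ is finite if $a<\theta/2$. The expectation $\mathbb E[w(\beta)m(\beta)^a]$ is finite if $a<2/\theta$. Theorem 2 gives the upper bound.

For the lower bound, fix $\varepsilon>0$. With probability tending to one, all $T$ draws are below $u=(1+\varepsilon)\theta\log T$. Thus (11) gives regret at least $T^{1-(1+\varepsilon)\theta/2-o(1)}$. Inequality (13), with $s=1$ and $\lambda^2=(2+\varepsilon)\log T$, gives regret at least $T^{1-(2+\varepsilon)/\theta-o(1)}$. Let $\varepsilon\to0$. When $\tau>0$, Theorem 4(a) supplies the exponent $1/2$. ∎

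| Trade-off parameter | With noise | Without noise |
|---|---|---|
| $\Gamma(\kappa,\theta)$, $\theta\le1$ | $1-\theta/2$ | $1-\theta/2$ |
| $\Gamma(\kappa,\theta)$, $1\le\theta\le2$ | $1/2$ | $1-\theta/2$ |
| $\Gamma(\kappa,\theta)$, $2\le\theta\le4$ | $1/2$ | $1-2/\theta$ |
| $\Gamma(\kappa,\theta)$, $\theta\ge4$ | $1-2/\theta$ | $1-2/\theta$ |
| Best non-decreasing deterministic schedule | $2/3$ | $1/2$ |

*Table 1: The exponent of $T$ in $\mathcal R_T(n)$, for fixed $n\ge2$.*

The shape $\kappa$ can therefore be tuned freely without changing the exponent, while the scale cannot. Only $\theta=2$ is optimal both with and without noise.

### 4.2 Large Search Spaces

Consider a zero-mean prior on $N\ge T$ points. For exact observations, Wüthrich et al. [2021] show that a symmetrised UCB rule attains a fraction $(1-o(1))\sqrt{\log T/\log N}$ of the expected global maximum. They show that this ratio is optimal, and obtain a weaker bound for the ordinary one-sided rule. Theorem 3 gives the optimal ratio for one-sided RGP-UCB with noisy observations, up to a vanishing additive term.

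**Theorem 6.** *Fix $\tau\ge0$ and $\varepsilon\in(0,1/2)$. Use the $n$-shifted distribution with $n=\lceil T^{1-\varepsilon}\rceil$. As $T\to\infty$, uniformly over zero-mean priors on $N\ge T$ points,*
$$\mathbb Ef(\hat x_T)\ge(1-2\varepsilon)\sqrt{\frac{\log T}{\log N}}\ \mathbb E\max_{\mathcal X}f-o(1).$$

*Proof.* Put $J=n^{1/(1+3\varepsilon)}$ and $\rho=\sqrt{\log J/\log N}<1$. Then $\rho\ge(1-2\varepsilon)\sqrt{\log T/\log N}$. By (2) and Theorem 3(b), it suffices to find a design of at most $n$ points with $\mathbb E\max_Sf\ge\rho\,\mathbb E\max f-o(1)$. We use a random codebook, as in rate-distortion theory.

Write $f=\rho f'+\sqrt{1-\rho^2}f''$, where $f'$ and $f''$ are independent draws from the prior. Let $X$ be the first maximiser of $f'$ and let $\pi$ be its law. On the support of $\pi$, put $\Lambda(x)=\mathbb P(X=x\mid f)/\pi(x)$. Gaussian hypercontractivity [Nelson, 1973] states that, for bounded measurable $h$,
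$$\|\mathbb E[h(f')\mid f]\|_{1+\varepsilon}\le\|h(f')\|_{1+\rho^2\varepsilon}.$$
Applying it to each indicator $\mathbf 1\{X=x\}$ gives
$$\mathbb E\Lambda(X)^\varepsilon\le\sum_x\pi(x)^{1-\varepsilon(1+\varepsilon)\rho^2}\le J^{\varepsilon(1+\varepsilon)}.$$
Hence the event $\mathcal E=\{\Lambda(X)\le J^{1+2\varepsilon}\}$ fails with probability at most $J^{-\varepsilon^2}$.

Fix a point $x_0$ and set $g=f-f(x_0)$. Let $S$ consist of $x_0$ and $n-1$ fresh independent draws from $\pi$. Given $f$, each draw satisfies $g>y$ with probability at least $J^{-1-2\varepsilon}\,\mathbb P(g(X)>y,\mathcal E\mid f)$. We use $1-e^{-ap}\ge(1-e^{-a})p$ for $p\in[0,1]$, and integrate over $y>0$, to obtain
$$\mathbb E\max_Sf=\mathbb E\max_Sg\ge(1-e^{-J^\varepsilon/2})\,\mathbb E[g(X)\mathbf 1_{\mathcal E}].$$
Finally, $\mathbb Eg(X)=\rho\,\mathbb E\max f$ and $\|g(X)\|_2\le2+C\rho\sqrt{\log N}\le C\sqrt{\log T}$. Since $J$ grows as a power of $T$, the Cauchy–Schwarz inequality shows that the right side is $\rho\,\mathbb E\max f-o(1)$. ∎

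### 4.3 High-Dimensional Problems

The potential also controls a competitor that proposes a new shortlist in every round.

**Theorem 7.** *Use the $n$-shifted distribution, with $n\ge2$. Let $S_t$ be any set of at most $n$ points determined by $D_{t-1}$ and $x_t$, and put $W=1+\mathbb EM_T-M_0$. Then*
$$\frac1T\sum_{t=1}^T\mathbb E\Big[\max_{S_t}f-f(x_t)\Big]\le C(1+\tau)^{2/3}\Big(\frac{nW}T\Big)^{1/3}\log n.$$

*Proof.* Since $U_t(-\frac12)\le\Psi_t\le\mathbb E_\xi U_t(\xi_+)$, we have $|\Psi_t-M_t|\le1/2$. Hence $\sum_{t<T}\Delta_t\le W$. By Lemmas 1 and 2, the sum in the statement is at most
$$\sum_{t<T}(A_t+B_t)\le2T\langle F_K\rangle+2KW.$$
Also $F_K(m)\le(1+\tau)\sqrt{2m/K}$. By (10), $\langle F_K\rangle\le Q/\sqrt K$ with $Q=C(1+\tau)\sqrt n(\log n)^{3/2}$. Take $K=(QT/W)^{2/3}$. ∎

For a zero-mean prior, $W\le1+\mathbb E\sup f$. We give two such examples, with $\tau$ fixed.

**Binary inputs.** Let $\mathcal X=\{0,1\}^d$, with any kernel. Let $S_t$ contain $x_t$ and its $d$ neighbours. Then $n=d+1$ and $W\le1+\sqrt{2d\log2}$. The average gain available from the best single flip is therefore $O(\sqrt d\,\log(d+1)\,T^{-1/3})$. It falls below $\varepsilon$ after $\tilde O(d^{3/2}\varepsilon^{-3})$ evaluations.

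**Continuous inputs.** Let $\mathcal X=[0,1]^d$, with a squared exponential kernel of fixed lengthscale $l$. Place $j+1$ equally spaced points, including the endpoints, on each axis-parallel line through $x_t$, so that $n=d(j+1)$. By the error bound for linear interpolation, the maximum on these lines exceeds $\max_{S_t}f$ by at most $\max_i\|\partial_i^2f\|_\infty/(8j^2)$.

The fields $f$ and $\partial_i^2f$ have bounded variances and canonical distances at most $C_l\|x-x'\|$. Dudley's entropy bound [Dudley, 1967] thus makes both $W$ and $\mathbb E\max_i\|\partial_i^2f\|_\infty$ at most $C_l\sqrt{d\log2d}$. With $j=\lceil T^{1/7}\rceil$, the average gain from optimally resetting any one coordinate is $\tilde O(\sqrt d\,T^{-2/7})$.

Wu et al. [2023] proved convergence to stationary points, at a rate polynomial in $d$, for an algorithm designed for local search. Here coordinate-wise optimality is reached at a polynomial rate by the global acquisition function itself.

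### 4.4 Conclusion

A random trade-off parameter allows GP-UCB to search an arbitrarily large space while competing with every fixed design at nearly the minimax rate. No non-decreasing deterministic schedule has this property, and among gamma distributions the exponent is determined by the scale alone. The analysis assumes a correctly specified prior and exact maximisation of the acquisition function, and its constants are not optimised. The separation is a worst-case statement over priors with arbitrary means. It does not cover data-dependent schedules, or deterministic sequences that oscillate in imitation of a random sample.
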